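# A width barrier for goal-oriented reduced basis Bayesian inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurate a goal-oriented reduced basis posterior can be when its state and adjoint spaces are chosen optimally, with full knowledge of the data. The error left by the dual-weighted residual correction contains an inner product of two errors. It can therefore cancel, and Kolmogorov widths give no lower bound for it. We show that cancellation does not improve the worst-case rate. For every number $d$ of parameters there is an affine coercive problem on which, for almost all data, every pair of $N$-dimensional spaces leaves a Kullback–Leibler divergence of at least $\exp(-CN^{1/d}\log N)$. This matches the rate given by the widths up to the logarithm. For diffusion problems with Lipschitz coefficients we prove a lower bound in terms of the geometry of the coefficient, which determines the optimal exponent for cosine expansions. The barrier comes from the stability of Galerkin projection at complex parameters. On a symmetric problem where the corrected Galerkin posterior cannot beat $\exp(-CN^{1/(d-1)}\log N)$, a uniformly inf-sup stable Petrov–Galerkin posterior attains $\exp(-cN)$.

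## 1. Introduction

Bayesian inversion describes what noisy observations reveal about the parameters of a model through a posterior distribution [18]. When the model is a partial differential equation (PDE), each evaluation of the posterior density requires a PDE solve, so sampling is often carried out with a reduced model. The dimension $N$ of that model governs both the cost of building it and the cost of using it. There are three reasons to hope that $N$ can be much smaller in an inverse problem than in a forward simulation. First, only one scalar function of the state matters, namely the potential, or negative log-likelihood, and it matters only up to a constant. Second, the data are known before the model is built. Third, an adjoint solve can cancel part of the error.

Reduced basis posteriors adapted to the data were developed in [5, 7], and Chen and Ghattas [4] coupled them to Stein variational gradient descent [12]. In [4, 5] the state and the adjoint are Galerkin projections onto two spaces $V_r$ and $W_r$, and the potential is corrected by a dual-weighted residual [1, 15]. The same correction is used in PDE-constrained optimization [10]. Existing estimates bound the error from above by products of state and adjoint errors [4, 20]. These are governed by Kolmogorov widths, whose rates greedy algorithms inherit [2] and which decay at least like $\exp(-cN^{1/d})$ for $d$ parameters [6, 14]. Such estimates cannot be reversed, because the error contains the term $A(u-u_r,\psi-\psi_r;\theta)$, which may vanish while both arguments are large. The familiar exception is an uncorrected compliant output, whose error is a squared energy norm [20, Remark 2.4]. The closest general lower bounds we know are those of Rim and Welper [16], which count the $O(N^2)$ numbers stored by a reduced model. Counting cannot exclude errors of size $\exp(-cN^{2/d})$. A polynomial with $N^2$ coefficients is that accurate, and for $d\ge2$ it can be encoded in an affine matrix pencil of size $O(N)$ [3].

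In this work we ask whether some choice of $V_r$ and $W_r$ turns this cancellation into a faster rate. Let $\mathcal E_N$ be the infimum of the Kullback–Leibler (KL) divergence between the posterior and the corrected reduced posterior of [4], over all pairs of spaces of dimension at most $N$. The spaces need not consist of snapshots and may depend on the data. Theorem 4.8 gives, for each $d$, a problem for which

$$
\exp(-CN^{1/d}\log N)\le \mathcal E_N\le C\exp(-cN^{1/d}).
$$

Theorem 5.3 gives a lower bound for individual diffusion problems with a positive source. For cosine expansions in $n$ space dimensions it shows that the optimal exponent is $1/n$, which a spectral method already attains. The mechanism is that a Galerkin model which is accurate on the support of the prior must be nearly singular wherever the forward map is singular, even far outside that support. A small space cannot do this at many parameters at once. The first half of this argument is in the spirit of classical overconvergence theory for rational functions [19]. Proposition 5.5 shows that the conclusion fails for stable Petrov–Galerkin projection, so it cannot follow from the size or the inf-sup constant of the reduced system.

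Sections 2 and 3 fix the inverse problem and its reduced approximation. Section 4 develops the continuation argument and proves the worst-case bound. Section 5 treats diffusion problems, and Section 6 lists what remains open.

## 2. Bayesian inversion

Let $\Theta\subset\mathbb R^d$ be a compact box, of any size, with the origin in its interior. The prior $\mu_0$ is supported on $\Theta$, where its density is bounded above and below by positive constants. The data $y\in\mathbb R^s$ are the value of a forward map $f:\Theta\to\mathbb R^s$ plus noise with law $\mathcal N(0,\Gamma)$, where $\Gamma$ is positive definite. The potential and the posterior are

$$
\eta_y(\theta)=\tfrac12(y-f(\theta))^T\Gamma^{-1}(y-f(\theta)),\qquad d\mu_y\propto e^{-\eta_y}\,d\mu_0 .
$$

We write $D_{\rm KL}(\mu|\nu)=\int\log(d\mu/d\nu)\,d\mu$. "Almost every $y$" refers to Lebesgue measure, so such statements hold with probability one under the noise model.

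Positive constants $c,C$ may change from line to line and may depend on the problem, including $d$ and $y$. They never depend on the reduced spaces, on $N$, or on the indices $k,p,\omega$ introduced below.

## 3. Model reduction

### 3.1. Parametric PDE models

Let $V$ be a real Hilbert space. The forward map is $f(\theta)=\mathcal Ou(\theta)$, where $A(u(\theta),v;\theta)=F(v)$ for all $v\in V$.

**Assumption 3.1.** The observation operator $\mathcal O=(o_1,\dots,o_s):V\to\mathbb R^s$ is linear and bounded. There are $b\in V$ and bounded operators $B_1,\dots,B_d$ such that

$$
F(v)=\langle b,v\rangle,\qquad A(u,v;\theta)=\langle (I-B(\theta))u,v\rangle,\qquad B(\theta)=\sum_{j=1}^d\theta_jB_j .
$$

Moreover, $A(v,v;\theta)\ge c\|v\|^2$ for all $v\in V$ and $\theta\in\Theta$.

Every bounded, uniformly coercive affine form that is symmetric at $\theta=0$ has this representation, with $A(\cdot,\cdot;0)$ as the inner product. These problems satisfy the hypotheses of [4, Sections 4 and 5].

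The solution map is holomorphic near $\Theta$. Truncating its tensor Legendre series gives the standard bound for the Kolmogorov width [6],

$$
d_N:=\inf_{\dim U\le N}\ \sup_{\theta\in\Theta}\operatorname{dist}(u(\theta),U)\le C\exp(-cN^{1/d}). \tag{3.1}
$$

### 3.2. Goal-oriented approximations

Given finite-dimensional subspaces $V_r,W_r\subset V$, the reduced state $u_r\in V_r$ and adjoint $\psi_r\in W_r$ of [4] solve

$$
A(u_r,v;\theta)=F(v)\quad\forall v\in V_r,\qquad
A(w,\psi_r;\theta)=(y-\mathcal Ou_r)^T\Gamma^{-1}\mathcal Ow\quad\forall w\in W_r .
$$

The corrected potential and posterior are

$$
\eta_y^\Delta=\tfrac12(y-\mathcal Ou_r)^T\Gamma^{-1}(y-\mathcal Ou_r)+A(u_r,\psi_r;\theta)-F(\psi_r),
\qquad d\mu_y^\Delta\propto e^{-\eta_y^\Delta}d\mu_0 .
$$

The choice $W_r=\{0\}$ gives the uncorrected reduced posterior. We study

$$
\mathcal E_N:=\inf\big\{D_{\rm KL}(\mu_y|\mu_y^\Delta):\ \dim V_r\le N,\ \dim W_r\le N\big\}.
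$$

The infimum includes all subspaces of all conforming finite element spaces.

We will need the potentials at complex parameters. For a closed subspace $U$ with orthogonal projection $P_U$, put

$$
B_U(\theta)=P_UB(\theta)|_U,\qquad R_U(\theta)=(I-B_U(\theta))^{-1}P_U .
$$

Then $u_r=R_{V_r}b$. Define $\hat\psi_r=R_{W_r}\big(b-(I-B)u_r\big)$. The correction equals $-A(\hat\psi_r,\psi_r;\theta)$, so the adjoint equation gives

$$
\eta_y^\Delta=\tfrac12(y-\mathcal Ou_r)^T\Gamma^{-1}(y-\mathcal Ou_r-2\mathcal O\hat\psi_r). \tag{3.2}
$$

Complexify all spaces and operators, and read the transpose in (3.2) without conjugation. The formula then defines a holomorphic function of $\theta\in\mathbb C^d$ wherever both inverses exist. On bounded sets of parameters it satisfies

$$
|\eta_y^\Delta(\theta)|\le C\big(1+\|R_{V_r}(\theta)\|+\|R_{W_r}(\theta)\|\big)^3 . \tag{3.3}
$$

Taking $V_r=V$ and $W_r=\{0\}$ gives the same statements for $\eta_y$.

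## 4. Error estimates

Throughout this section, $E$ denotes $\eta_y-\eta_y^\Delta$ minus its Lebesgue mean over $\Theta$, and $\|E\|_2$ is its norm in $L^2(\Theta)$.

### 4.1. Stability estimates

**Lemma 4.1.** *Under Assumption 3.1,*

$$
c\|E\|_2^2\le D_{\rm KL}(\mu_y|\mu_y^\Delta)\le C\|E\|_2^2,\qquad \mathcal E_N\le Cd_N^2 . \tag{4.1}
$$

*Moreover, $|E|\le C\|E\|_2^{1/2}$ on a neighborhood of $0$ in $\mathbb C^d$ that does not depend on $V_r,W_r$.*

*Proof.* By coercivity and (3.3), both potentials are bounded by $C$ on $\Theta$. Hence so are $E$ and

$$
\tilde E:=\log\frac{d\mu_y^\Delta}{d\mu_y}=E-\log\int e^Ed\mu_y ,
$$

and the density of $\mu_y$ is bounded above and below. Since $\int e^{\tilde E}d\mu_y=1$,

$$
D_{\rm KL}(\mu_y|\mu_y^\Delta)=\int(e^{\tilde E}-1-\tilde E)\,d\mu_y\ge c\|\tilde E\|_2^2\ge c\|E\|_2^2 .
$$

In the other direction, $\log t\le t-1$ gives

$$
D_{\rm KL}(\mu_y|\mu_y^\Delta)=\log\int e^Ed\mu_y-\int E\,d\mu_y\le\int(e^E-1-E)\,d\mu_y\le C\|E\|_2^2 .
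$$

Taking $W_r=\{0\}$ and applying Céa's lemma yields $\mathcal E_N\le Cd_N^2$.

For the last claim, fix $\tau>0$ such that $[-\tau,\tau]^d\subset\Theta$ and $\|B(\theta)\|\le1/2$ on the polydisc of radius $3\tau$. Then $|E|\le C$ on this polydisc. Expand $E(\tau\,\cdot)$ in orthonormal Legendre polynomials on $[-1,1]^d$, with coefficients $E_\alpha$.

Bessel's inequality gives $|E_\alpha|\le C\|E\|_2$. Boundedness on the product of the Bernstein ellipses with parameter $4$ gives $|E_\alpha|\le C3^{-|\alpha|}$, by the usual estimate for Legendre coefficients [6]. Thus $|E_\alpha|\le C\|E\|_2^{1/2}3^{-|\alpha|/2}$. On the ellipse with parameter $3/2$, the Legendre polynomial of degree $j$ is bounded by $\sqrt{2j+1}\,(3/2)^j$. Since $3/2<\sqrt3$, summation proves the claim. ∎

We will examine the potentials along complex lines $z\mapsto z\omega$ near $z=1$. A *family of probes* consists of a bounded set $\Omega$ and nonempty finite subsets $\Omega_k\subset\Omega$, $k\ge2$, with $\#\Omega_k\le k^C$. It must be of one of two types.

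- **Contractive:** $\Omega\subset\mathbb C^d$ and $\|B(\omega)\|\le1$ on $\Omega$. We then set $\kappa=1$.
- **Self-adjoint:** all $B_j$ are self-adjoint, $\Omega\subset\mathbb R^d$, and $B(\omega)\le I$ on $\Omega$. We then set $\kappa=2$.

In both cases put

$$
L=36k^\kappa,\qquad z_k=1-1/L .
$$

The next lemma says that all Galerkin models are stable on a common complex domain reaching up to $z=1$.

**Lemma 4.2.** *For every family of probes there are $c_0\in(0,1)$ and a bounded holomorphic function $\phi$ on the unit disc, with $\phi(0)=0$, such that:*

*(a) $\|R_U(\phi(w)\omega)\|\le32(1-|w|)^{-3}$ for all closed subspaces $U\subset V$, all $\omega\in\Omega$ and all $|w|<1$;*

*(b) for every $k\ge2$, the disc $|z-z_k|\le1/(2L)$ lies in the image under $\phi$ of the disc $|w|\le1-c_0/k$.*

*Proof.* In the contractive case take $\phi(w)=w$ and use the Neumann series.

In the self-adjoint case the spectra of all $B_U(\omega)$ lie in a fixed interval $[-\beta,1]$ with $\beta\ge1$. For $0<\lambda<1$ let

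$$
m(w)=\frac{1-w}{1-\lambda w},\qquad \phi=1-m^2 .
$$

On the unit disc, $\operatorname{Re}(1/m)\ge(1+\lambda)/2$. Hence $|m|\le2/(1+\lambda)$ and $\operatorname{Re}m\ge|m|^2/2$. Choose $\lambda$ so close to $1$ that $|m|^2\le1+1/(2\beta)$.

We have $1-t\phi=1-t+tm^2$. For $-\beta\le t\le0$ its modulus is at least $1/2$. For $0\le t\le1$,

$$
|1-t+tm^2|\ge|m|\operatorname{Re}\Big(\frac{1-t}{m}+tm\Big)\ge\frac{|m|^3}{4}\ge\frac{(1-|w|)^3}{32}.
$$

The spectral theorem gives (a).

For $z$ as in (b), let $v=\sqrt{1-z}$ be the principal root. Then $|\arg v|\le\pi/12$ and $1/(2L)\le|v|^2\le3/(2L)$, where $L\ge144$. The point $w=(1-v)/(1-\lambda v)$ satisfies $\phi(w)=z$ and

$$
1-|w|^2=(1-\lambda)\frac{2\operatorname{Re}v-(1+\lambda)|v|^2}{|1-\lambda v|^2}\ge(1-\lambda)|v|\ge\frac ck .
$$

This proves (b). ∎

### 4.2. Error estimates for the potential

For $k\ge2$, $\omega\in\Omega_k$ and even $p\ge2$, define

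$$
\Lambda g=\Lambda_{k,\omega,p}\,g:=\frac1{p!}\frac{d^p}{dz^p}g(z\omega)\Big|_{z=z_k}.
$$

We apply $\Lambda$ only to functions that are holomorphic near the points $z_k\omega$. By Lemma 4.2 these include $f$, $\eta_y$ and $\eta_y^\Delta$.

**Definition 4.3.** A scalar or vector function $g$ is *singular along the probes* if there is $q$ such that

$$
|\Lambda g|\ge(kp)^{-q}(L/4)^p
$$

for all sufficiently large $k$, all $\omega\in\Omega_k$ and all even $p\ge2$.

This is a quantitative form of the statement that $g(z\omega)$ has a singularity within distance $4/L$ of $z_k$. Since $kp\ge4$, constant factors can be absorbed into $q$.

**Lemma 4.4.** *Let $g$, with values in $\mathbb C^s$, be singular along the probes, and let $h$ be scalar. Then $y^Tg+h$ is singular along the probes for almost every $y\in\mathbb R^s$. In particular, if $f$ is singular, so is $\eta_y$ for almost every $y$.*

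*Proof.* Put $\epsilon_{k,p}=(kp)^{-2}/\#\Omega_k$, which is summable over all triples $(k,\omega,p)$. Some component of $\Lambda g$ has modulus at least $|\Lambda g|/\sqrt s$. Integrating first in the corresponding component of $y$ shows that, within a fixed cube, the set

$$
\{y:\ |y^T\Lambda g+\Lambda h|<\epsilon_{k,p}|\Lambda g|\}
$$

has measure at most $C\epsilon_{k,p}$. By the Borel–Cantelli lemma, almost every $y$ belongs to only finitely many of these sets. Since $\epsilon_{k,p}\ge(kp)^{-C}$, the first claim follows.

For the second, take $g=-\Gamma^{-1}f$ and $h=\frac12f^T\Gamma^{-1}f$, and note that $\Lambda$ annihilates constants. ∎

**Proposition 4.5.** *Let Assumption 3.1 hold, and let $f$ be singular along a family of probes. For almost every $y$ there are $C$ and $k_0$ with the following property. If $k\ge k_0$ and, for at least one $\omega\in\Omega_k$, the reduced inverses exist and satisfy*

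$$
\|R_{V_r}(\omega)\|\le k^\kappa,\qquad\|R_{W_r}(\omega)\|\le k^\kappa, \tag{4.2}
$$

*then $\|E\|_2$ and $D_{\rm KL}(\mu_y|\mu_y^\Delta)$ are at least $\exp(-Ck\log k)$.*

*Proof.* By Lemma 4.4 we may assume that $\eta_y$ is singular along the probes.

We first continue the reduced potential beyond $z=1$. Let $T=B_U(\omega)$, where $U$ is $V_r$ or $W_r$. Then

$$
I-zT=\big(I-(z-1)T(I-T)^{-1}\big)(I-T),\qquad \|T(I-T)^{-1}\|\le k^\kappa+1\le2k^\kappa .
$$

It follows that $\|R_U(z\omega)\|\le2k^\kappa$ for $|z-1|\le1/(4k^\kappa)=9/L$. By (3.3) and Cauchy's estimate on the circle $|z-z_k|=8/L$,

$$
|\Lambda\eta_y^\Delta|\le CL^3(L/8)^p .
$$

The exact potential satisfies $|\Lambda\eta_y|\ge(kp)^{-q}\,2^p(L/8)^p$. Let $p$ be the least even integer above $C_1\log k$, with $C_1$ a sufficiently large constant. For large $k$ we obtain $|\Lambda E|\ge(L/8)^p$. Cauchy's estimate for $E$, on the disc of Lemma 4.2(b), now gives

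$$
\max_{|z-z_k|=1/(2L)}|E(z\omega)|\ge(2L)^{-p}(L/8)^p=16^{-p}\ge k^{-C}. \tag{4.3}
$$

It remains to carry this discrepancy back to $\Theta$. Put

$$
M(\rho)=\max_{|w|\le\rho}|E(\phi(w)\omega)|,\qquad \rho_1=1-\frac{c_0}k,\qquad\rho_2=1-\frac{c_0}{2k}.
$$

By Lemma 4.2(a) and (3.3), the function $E(\phi(w)\omega)$ is holomorphic in the unit disc and $M(\rho_2)\le Ck^9$. By Lemma 4.2(b) and (4.3), $M(\rho_1)\ge k^{-C}$. Since $\phi(0)=0$ and $\Omega$ is bounded, Lemma 4.1 gives $M(\rho_0)\le C\|E\|_2^{1/2}$ for some fixed $\rho_0\in(0,1/2)$.

Hadamard's three circles theorem states that

$$
M(\rho_1)\le M(\rho_0)^\vartheta M(\rho_2)^{1-\vartheta},\qquad
\vartheta=\frac{\log(\rho_2/\rho_1)}{\log(\rho_2/\rho_0)}\ge\frac ck .
$$

Therefore $M(\rho_0)\ge\exp(-Ck\log k)$. This bounds $\|E\|_2$ from below, and (4.1) bounds the divergence. ∎

### 4.3. Error estimates for the posterior

We now construct a problem on which (4.2) cannot be avoided when $N$ is small compared with $k^d$. It describes a layered medium with complex conductivity.

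Let $\sigma$ be the uniform probability measure on the unit sphere $\mathbb S\subset\mathbb C^d$. Let $\zeta:(0,1)\to\mathbb S$ be a measurable map that carries Lebesgue measure to $\sigma$. Regard $V=\{v\in H^1((0,1);\mathbb C):v(0)=0\}$ as a real Hilbert space with inner product $\operatorname{Re}\int u'\overline{v'}$, and set

$$
A(u,v;\theta)=\operatorname{Re}\int_0^1(1-\theta\cdot\zeta)\,u'\overline{v'}\,dx,\qquad F(v)=\operatorname{Re}v(1). \tag{4.4}
$$

Here $\theta\cdot\zeta=\sum_j\theta_j\zeta_j$, and we take $\Theta\subset\{|\theta|\le1/2\}$. The solution satisfies $u'=1/(1-\theta\cdot\zeta)$.

The operator $B_j$ multiplies $v'$ by $\zeta_j$. After complexification, the corresponding real $2\times2$ matrix becomes $\operatorname{diag}(\zeta_j,\bar\zeta_j)$ in a fixed orthonormal basis. Thus, on the complexified space,

$$
\|B(\omega)\|\le|\omega|\quad(\omega\in\mathbb C^d),\qquad \sum_j\|B_jv\|^2=\|v\|^2 . \tag{4.5}
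$$

We use the contractive probes given by $\Omega=\mathbb S$ and $1/k$-nets $\Omega_k\subset\mathbb S$ with at most $(3k)^{2d}$ points.

Let $H_j=\binom{j+d-1}{d-1}\le(1+j)^{d-1}$ be the number of monomials of degree $j$. Distinct monomials are orthogonal in $L^2(\sigma)$, and by [17, Propositions 1.4.8 and 1.4.9],

$$
\int|\omega^\alpha|^2d\sigma=\frac1{\binom j\alpha H_j},\qquad |\alpha|=j,\quad\binom j\alpha=\frac{j!}{\alpha!}. \tag{4.6}
$$

The first step of the next proof is the Cauchy–Schwarz estimate familiar from the theory of row contractions [8].

**Lemma 4.6.** *For problem (4.4), every nonzero finite-dimensional $U\subset V$ and every integer $\ell\ge1$,*

$$
\sigma\Big\{\omega:\ s_{\min}\big(I-B_U(\omega)\big)\le\frac1{4\ell}\Big\}\le\frac{4\dim U}{\ell H_\ell},
$$

*where $s_{\min}$ is the least singular value.*

*Proof.* Write $T_\omega=B_U(\omega)=\sum_i\omega_iT_i$. By (4.5), $\|T_\omega\|\le1$ on $\mathbb S$ and $\sum_i\|T_iv\|^2\le\|v\|^2$.

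For $|\alpha|=j$, the coefficient of $\omega^\alpha$ in $T_\omega^j$ is a sum of $\binom j\alpha$ products $T_{i_1}\cdots T_{i_j}$. Using the Hilbert–Schmidt norm, (4.6) and the Cauchy–Schwarz inequality give

$$
\int\|T_\omega^j\|_{\rm HS}^2\,d\sigma\le\frac1{H_j}\sum_{i_1,\dots,i_j}\|T_{i_1}\cdots T_{i_j}\|_{\rm HS}^2\le\frac{\dim U}{H_j}.
$$

Put $X_\omega=\ell^{-1}\sum_{j=\ell}^{2\ell-1}T_\omega^j$. Terms of different degrees are orthogonal, so

$$
\int\|X_\omega\|_{\rm HS}^2\,d\sigma\le\frac{\dim U}{\ell H_\ell}.
$$

Suppose that $\|v-T_\omega v\|\le1/(4\ell)$ for a unit vector $v$. Then $\|v-T_\omega^jv\|\le1/2$ for $j<2\ell$, and hence $\|X_\omega\|_{\rm HS}\ge\|X_\omega v\|\ge1/2$. Markov's inequality completes the proof. ∎

**Lemma 4.7.** *Problem (4.4) has a bounded scalar observation whose forward map is singular along the probes.*

*Proof.* Let $X_\alpha$ be independent and uniform on $[-1,1]$, and define

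$$
f_j(\theta)=(1+j)^{-2d}\sum_{|\alpha|=j}X_\alpha\binom j\alpha^{1/2}\theta^\alpha .
$$

On $\mathbb S$ we have $\sum_{|\alpha|=j}\binom j\alpha|\omega^\alpha|^2=1$, and therefore $|f_j|\le(1+j)^{-2d}H_j^{1/2}$. Thus $G=\sum_jH_jf_j$ converges uniformly on $\mathbb S$, and

$$
\mathcal Ov=\operatorname{Re}\int_0^1\overline{G(\zeta(x))}\,v'(x)\,dx
$$

is bounded. Expanding $u'=\sum_j(\theta\cdot\zeta)^j$ and using (4.6) gives $f=\sum_jf_j$. This holds for real $\theta$, and hence throughout the complex unit ball. Consequently,

$$
\Lambda f=\sum_{j\ge p}\binom jp z_k^{\,j-p}f_j(\omega).
$$

Take $j=pL$, and choose $\alpha$ with $|\alpha|=j$ and $\binom j\alpha|\omega^\alpha|^2\ge1/H_j$. Since $\binom{pL}p\ge L^p$ and $z_k^{L-1}\ge1/e$, the coefficient of $X_\alpha$ in $\Lambda f$ has modulus at least

$$
\gamma=(L/e)^p(1+pL)^{-3d}.
$$

Conditioning on the other variables gives $\mathbb P(|\Lambda f|<\epsilon\gamma)\le\epsilon$. Take $\epsilon=\epsilon_{k,p}$ as in Lemma 4.4. The Borel–Cantelli lemma shows that almost every realization is singular along the probes. ∎

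**Theorem 4.8.** *For every $d\ge1$, consider problem (4.4) with the observation of Lemma 4.7 and any noise variance. For almost every $y$ and all $N\ge2$,*

$$
\exp(-CN^{1/d}\log N)\le\mathcal E_N\le Cd_N^2\le C\exp(-cN^{1/d}).
$$

*The upper bounds hold for every problem satisfying Assumption 3.1.*

*Proof.* The upper bounds are (3.1) and (4.1).

Let $V_r,W_r$ have dimension at most $N$, and let $\ell$ be the least integer with $\ell H_\ell>8N$. Then $cN^{1/d}\le\ell\le CN^{1/d}$. For each of the two spaces, the exceptional set in Lemma 4.6 has measure less than $1/2$. A zero space imposes no condition. Hence there is a point of $\mathbb S$ at which both least singular values exceed $1/(4\ell)$.

Put $k=8\ell$. By (4.5) these singular values are $1$-Lipschitz in $\omega$, so both are at least $1/k$ at the nearest point of $\Omega_k$. This is (4.2), and Proposition 4.5 gives the lower bound for large $N$. Since $\mathcal E_N$ is nonincreasing, enlarging $C$ covers all $N\ge2$. ∎

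**Remark 4.9.** Each greedy step in [4] adds one vector to each space. On this problem, a divergence $\varepsilon$ therefore requires at least $c\big(\log(1/\varepsilon)/\log\log(1/\varepsilon)\big)^d$ high-fidelity solves as $\varepsilon\to0$. This holds for any particles, error indicator and tolerances.

The lower bounds here and in Section 5 also apply to gradients and samples. The Poincaré inequality gives $\|\nabla\eta_y-\nabla\eta_y^\Delta\|_{L^2(\Theta)}\ge c\|E\|_2$. Moreover, $\tilde E$ is uniformly bounded and Lipschitz on $\Theta$, and

$$
\int\tilde E\,d(\mu_y^\Delta-\mu_y)\ge D_{\rm KL}(\mu_y|\mu_y^\Delta).
$$

Thus the total variation and $1$-Wasserstein distances are at least $c\,\mathcal E_N$.

## 5. Diffusion problems

The preceding example has a rough complex coefficient and a specially chosen sensor. We now turn to the real scalar equation

$$
-\nabla\cdot(a(\theta,x)\nabla u)=\varrho(x)\quad\text{in }D,\qquad a(\theta,x)=a_0(x)+\sum_{j=1}^d\theta_ja_j(x). \tag{5.1}
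$$

Here $D\subset\mathbb R^n$ is a bounded Lipschitz domain. We impose homogeneous Dirichlet conditions on a part $\partial_0D$ of positive surface measure, and homogeneous Neumann conditions elsewhere. The space $V$ carries the inner product $\int_Da_0\nabla u\cdot\nabla v$, and $F(v)=\int_D\varrho v$.

**Assumption 5.1.** The functions $a_0,\dots,a_d$ are Lipschitz on $\overline D$, and $a\ge c>0$ on $\Theta\times\overline D$. The source satisfies $\varrho\in L^2(D)$ and $\varrho\ge c>0$.

For $\omega\in\mathbb R^d$ put $\varphi_\omega=a(\omega,\cdot)/a_0$, so that

$$
\langle(I-B(\omega))u,v\rangle=\int_Da_0\varphi_\omega\nabla u\cdot\nabla v . \tag{5.2}
$$

Fix a nonempty bounded set $\Omega$ of parameters at which ellipticity is just lost, and is lost away from the Dirichlet boundary:

$$
\min_{\overline D}\varphi_\omega=0,\qquad \varphi_\omega\ge c>0\ \text{ on }\partial_0D\qquad(\omega\in\Omega). \tag{5.3}
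$$

These parameters lie outside $\Theta$. Call $\{x\in D:\varphi_\omega(x)<2k^{-2}\}$ the *weak spot* of $\omega$ at scale $k$. Let $K(k)$ be the largest number of parameters in $\Omega$ with pairwise disjoint weak spots, and let $\Omega_k$ be a set attaining this number.

The functions $\varphi_\omega$ are uniformly Lipschitz and $D$ is a Lipschitz domain. Hence

$$
|\{\varphi_\omega<\delta\}|\ge c\delta^n,\qquad0<\delta\le1. \tag{5.4}
$$

In particular $K(k)\le Ck^{2n}$, so we have a self-adjoint family of probes.

**Lemma 5.2.** *Under Assumption 5.1, the compliance $J(\theta)=F(u(\theta))$ is singular along these probes.*

*Proof.* Fix $\omega\in\Omega$, and write $S=I-B(\omega)\ge0$ and $\varphi=\varphi_\omega$. For small $\delta>0$, let $\Pi$ be the spectral projection of $S$ onto $[0,3\delta]$. We claim that

$$
\|\Pi b\|^2\ge c\delta^{4n+4}. \tag{5.5}
$$

Divide $[\delta,2\delta]$ into $Q$ intervals of length $h=\delta/Q$. For one of them, $[\lambda,\lambda+h]$, the layer $\{\lambda<\varphi<\lambda+h\}$ has measure at most $|D|/Q$. Define

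$$
v=\min\big\{1,\max\{0,(\lambda+h-\varphi)/h\}\big\}.
$$

By (5.3), $v\in V$ when $\delta$ is small. Its gradient vanishes almost everywhere outside the layer and is bounded by $C/h$. On the layer, $|\varphi-\lambda|\le h$. Thus (5.2) and (5.4) give

$$
\|v\|\le CQ^{1/2}/\delta,\qquad\|(S-\lambda)v\|\le CQ^{-1/2},\qquad\langle b,v\rangle\ge c\delta^n .
$$

Since $\lambda\le2\delta$, the spectral theorem gives $\|(I-\Pi)v\|\le\delta^{-1}\|(S-\lambda)v\|$. Therefore

$$
c\delta^n\le C\|\Pi b\|\,Q^{1/2}/\delta+CQ^{-1/2}/\delta .
$$

Choose $Q=\lceil C_2\delta^{-2n-2}\rceil$, with $C_2$ large enough that the last term is at most half the left side. This proves (5.5).

Let $\nu$ be the spectral measure of $B(\omega)$ with respect to $b$. Then

$$
\Lambda J=\int\frac{t^p}{(1-z_kt)^{p+1}}\,d\nu(t).
$$

The integrand is nonnegative, because $p$ is even and $t\le1$. For $t\in[1-1/L,1]$ we have $t\ge1/2$ and $1-z_kt\le2/L$. Applying (5.5) with $3\delta=1/L$ yields $\Lambda J\ge cL^{-4n-4}(L/4)^p$ for large $k$. ∎

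**Theorem 5.3.** *Let Assumption 5.1 hold, and suppose that $F$ is a linear combination of the bounded sensors $o_1,\dots,o_s$. For almost every $y$ and all sufficiently large $k$,*

$$
4N<K(k)\quad\Longrightarrow\quad\mathcal E_N\ge\exp(-Ck\log k).
$$

*For arbitrary bounded sensors the same conclusion holds after $o_1$ is replaced by $o_1+\tau F$, for almost every $\tau\in\mathbb R$.*

The first hypothesis holds, for example, if $\varrho=1$ and the sensors are averages over the cells of a partition of $D$.

*Proof.* In the first case $|\Lambda J|\le C|\Lambda f|$, so $f$ is singular by Lemma 5.2. In the second case its first component is singular for almost every $\tau$, by Lemmas 5.2 and 4.4. It remains to verify (4.2).

Let $U=V_r+W_r$, with orthonormal basis $(e_i)$. Suppose that for every $\omega\in\Omega_k$ there is a unit vector $v\in U$ such that

$$
\int_Da_0\varphi_\omega|\nabla v|^2<k^{-2}.
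$$

More than half of the energy of $v$ then lies in the weak spot of $\omega$. Since $|\nabla v|^2\le\sum_i|\nabla e_i|^2$ pointwise, the integral of $a_0\sum_i|\nabla e_i|^2$ over each weak spot exceeds $1/2$. The weak spots are disjoint, so $2N\ge\dim U\ge K(k)/2$. This contradicts $4N<K(k)$.

Hence $I-B_U(\omega)\ge k^{-2}I$ for some $\omega\in\Omega_k$. The inequality passes to the subspaces $V_r$ and $W_r$, and Proposition 4.5 applies. ∎

For $n=2$, the next result concerns the domain, source and boundary conditions of [4, Section 6].

**Corollary 5.4.** *Let $D=(0,1)^n$, $\partial_0D=\{x_n=0\}\cup\{x_n=1\}$ and $\varrho=1$, with cell averages as sensors. Let $a_0$ be constant, and let $a_1,\dots,a_d$ be finite combinations of the modes $\prod_i\cos(j_i\pi x_i)$, $j_i\in\mathbb N_0$, satisfying Assumption 5.1. Suppose that their span contains $\cos\pi x_1,\dots,\cos\pi x_n$ and $\sum_i\cos2\pi x_i$. Then, for almost every $y$ and all $N\ge2$,*

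$$
\exp(-CN^{1/n}\log N)\le\mathcal E_N\le Cd_N^2\le C\exp(-cN^{1/n}).
$$

*Proof.* For each $\lambda\in[-\frac12,\frac12]^n$ there is a parameter $\omega$, bounded uniformly in $\lambda$, with

$$
\varphi_\omega(x)=\frac{\sum_i(\cos\pi x_i-\lambda_i)^2}{n/2+|\lambda|^2}.
$$

These parameters satisfy (5.3). On the weak spot, the vector $(\cos\pi x_i)_i$ is within $\sqrt{2n}/k$ of $\lambda$. A grid of values $\lambda$ with spacing $3\sqrt n/k$ therefore shows that $K(k)\ge ck^n$. Theorem 5.3 and the monotonicity of $\mathcal E_N$ give the lower bound.

For the upper bound, reflect evenly across the Neumann faces. This gives a Dirichlet problem with analytic data on $(\mathbb R/2\mathbb Z)^{n-1}\times[0,1]$. Analytic regularity up to the boundary [13] gives $|\partial_x^\alpha u|\le C^{|\alpha|+1}|\alpha|!$. The constant is uniform in $\theta\in\Theta$, because the ellipticity constant and the analytic bounds on $a$ are uniform.

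Consequently, products of cosines of order at most $m$ in $x_1,\dots,x_{n-1}$ with polynomials of degree at most $m$ in $x_n$ that vanish at $0$ and $1$ approximate $u(\theta)$ in $V$ within $Ce^{-cm}$. They span a space of dimension at most $(m+1)^n$. Now apply (4.1). ∎

The corollary allows any number $d\ge n+1$ of coefficient functions. It does not cover the four particular modes used in [4], all of which have both indices positive.

We finish by showing that Galerkin projection is essential to these bounds. Suppose that $W_r$ is used as the test space for the state, as in [11]:

$$
u_r\in V_r,\qquad A(u_r,w;\theta)=F(w)\quad\forall w\in W_r . \tag{5.6}
$$

The dual-weighted residual then vanishes. Let $\mu_y^{\rm PG}$ be the posterior with forward map $\mathcal Ou_r$.

**Proposition 5.5.** *Let $d\ge3$, and let $D=\{x\in\mathbb R^d:\frac12<|x|<1\}$, with the Dirichlet condition on the inner sphere. Take $a=1-\theta\cdot x$, $\Theta\subset\{|\theta|\le\frac12\}$, $\varrho=1$ and $\mathcal O=F$. For almost every $y$ and all $N\ge2$,*

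$$
\mathcal E_N\ge\exp(-CN^{1/(d-1)}\log N).
$$

*On the other hand, there are spaces $V_r,W_r$ of equal dimension at most $N$ such that (5.6) has inf-sup constant at least $c$ throughout $\Theta$ and, for every $y$,*

$$
D_{\rm KL}(\mu_y|\mu_y^{\rm PG})\le Ce^{-cN}.
$$

The proof is given in Appendix A.

## 6. Conclusion

We have determined the worst-case convergence exponent of the goal-oriented reduced posterior over all choices of state and adjoint spaces. It is $1/d$, the exponent supplied by the Kolmogorov width. For diffusion problems, the required dimension is bounded below by the number of separate places at which the coefficient can be made to degenerate. This holds although the prior gives no weight to any degenerate coefficient.

Several questions remain. (i) The upper and lower bounds differ by a factor $\log N$ in the exponent, and we do not know whether the correction can gain this factor. (ii) For self-adjoint problems the worst-case exponent lies between $1/d$ and $1/(d-1)$, and its value is open. (iii) The proofs use bounded sensors, affine dependence and a compactly supported prior, so they exclude point observations in two dimensions and lognormal coefficients. (iv) The spaces in Proposition 5.5 are built from prior knowledge of the forward map and are not designed to approximate the state. It would be useful to know whether a snapshot algorithm can obtain part of their advantage.

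## Appendix A. Proof of Proposition 5.5

*The lower bound.* Take $\Omega$ to be the unit sphere of $\mathbb R^d$, which satisfies (5.3). Since $|x-\omega|^2\le2(1-\omega\cdot x)$ on $D$, the weak spot of $\omega$ lies within distance $2/k$ of $\omega$. Thus $K(k)\ge ck^{d-1}$, and Theorem 5.3 applies.

*A small linear system for the forward map.* We have $f(\theta)=\sum_j\langle b,B(\theta)^jb\rangle$ and $\|B(\theta)\|\le|\theta|$. Invariance under the orthogonal group gives

$$
f(\theta)=\sum_{i\ge0}\nu_i|\theta|^{2i},\qquad|\nu_i|\le\|b\|^2 .
$$

Let $m=\lfloor(N-1)/(d+1)\rfloor$ and $N'=(d+1)m+1$. Consider the $N'$ equations

$$
\mathsf v_0=1,\qquad \mathsf v_{i,j}=\tfrac32\theta_j\mathsf v_i,\qquad
\mathsf v_{i+1}=\tfrac32\sum_j\theta_j\mathsf v_{i,j}\qquad(0\le i<m,\ 1\le j\le d).
$$

Write them as $\mathsf K(\theta)\mathsf v=\mathsf b$, where $\mathsf K(\theta)=\mathsf K_0+\sum_j\theta_j\mathsf K_j$ and $\mathsf K_0=I$. Then $|\mathsf b|=1$ and $\|\mathsf K(\theta)-I\|\le\frac32|\theta|$. Hence $\|\mathsf K(\theta)^{-1}\|\le4$ on $\Theta$.

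The solution has $\mathsf v_i=(\frac32|\theta|)^{2i}$. Define $\mathsf c$ by $\mathsf c^T\mathsf v=\sum_{i\le m}\nu_i(\frac23)^{2i}\mathsf v_i$. Then $|\mathsf c|\le C$ and

$$
\sup_\Theta|f-\mathsf c^T\mathsf K^{-1}\mathsf b|\le C4^{-m}. \tag{A.1}
$$

*Realization by projection.* Obtaining a prescribed reduced system by projection was studied for linear dynamical systems by Halevi [9]. Here we also need bounds independent of $N$.

Put $A_0=I$ and $A_j=-B_j$. These operators correspond to the coefficients $a_0=1$ and $a_j=-x_j$. Fix affinely independent points $x^0,\dots,x^d\in D$ and disjoint balls in $D$ of radius $\epsilon$ around them.

For each $l$, choose a linear isometry $Y_l:\mathbb R^{N'}\to V$ whose range is supported in the $l$th ball and is orthogonal to $A_0b,\dots,A_db$. This is possible because the functions supported in a ball form an infinite-dimensional space. Then

$$
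Y_l^*A_jY_{l'}=0\quad(l\ne l'),\qquad\|Y_l^*A_jY_l-a_j(x^l)I\|\le\epsilon .
$$

The matrix $(a_j(x^l))_{l,j}$ is invertible. For a sufficiently small $\epsilon$, independent of $N$, the block matrix $(Y_l^*A_jY_l)_{l,j}$ therefore has a uniformly bounded inverse. Hence there are matrices $G_l$ with $\|G_l\|\le C$ such that

$$
\sum_lG_l^T\,Y_l^*A_jY_l=\mathsf K_j-\frac{\langle A_jb,b\rangle}{\|b\|^4}\,\mathsf b\mathsf c^T,\qquad j=0,\dots,d .
$$

Define the uniformly bounded maps

$$
\Phi=\sum_lY_l+\frac{b\,\mathsf c^T}{\|b\|^2},\qquad
\Psi=\sum_lY_lG_l+\frac{b\,\mathsf b^T}{\|b\|^2}.
$$

By construction,

$$
\Psi^*(I-B(\theta))\Phi=\mathsf K(\theta),\qquad\Psi^*b=\mathsf b,\qquad\mathcal O\Phi=\mathsf c^T .
$$

Both maps are injective, because $\mathsf K(\theta)$ is invertible. Take $V_r=\operatorname{ran}\Phi$ and $W_r=\operatorname{ran}\Psi$. The inf-sup constant of (5.6) is at least $1/(4\|\Phi\|\|\Psi\|)$, and $\mathcal Ou_r=\mathsf c^T\mathsf K^{-1}\mathsf b$.

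By (A.1), the error in the potential is at most $C4^{-m}$ on $\Theta$. The upper bound for the divergence in Lemma 4.1 uses only boundedness of the two potentials, so

$$
D_{\rm KL}(\mu_y|\mu_y^{\rm PG})\le C16^{-m}\le Ce^{-cN}.\qquad∎
$$
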